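# A Short Convergence Proof for Two-Step Modulus-Based Synchronous Multisplitting Methods with $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of L.-L. Zhang's convergence theorems for the two-step modulus-based synchronous multisplitting method and its symmetric relaxation variants. As in those theorems, the linear complementarity problem has an $H_+$-matrix $A$, the diagonal parameter matrix satisfies $\Omega\ge\operatorname{diag}(A)$, and the splittings are either $H$-compatible or AOR splittings subject to Zhang's sign and parameter conditions. One application of the triangle inequality to a row of the iteration shows, in both cases, that a sweep is a contraction. No majorizing iteration matrix is needed. The same estimate gives the unique solvability of the problem and Zhang's rate bounds.

*Mathematics subject classification:* 65F10, 68W10, 90C33.

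*Key words:* Linear complementarity problem, Modulus-based method, Multisplitting, Weighted maximum norm.

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in\mathbb R^n$ with

$$z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0;$$

see [6] for background. The modulus method [13] turns it into an equation in one unconstrained vector. Bai [1] combined this equation with matrix splittings, Zhang [15] introduced a two-step version, and Bai and Zhang [2] introduced a parallel version. The *two-step modulus-based synchronous multisplitting* (**TMSM**) method of Zhang [16] has both features. The main results of [16], Theorems 4.3 and 4.4, establish its convergence for $H_+$-matrices when $\Omega\ge\operatorname{diag}(A)$. The first treats $H$-compatible splittings, and the second a range of accelerated overrelaxation (AOR) splittings.

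The proofs in [16] majorize the error of a sweep by a nonnegative matrix. They then estimate that matrix using an irreducible perturbation of $A$, a Perron vector, an inequality of Hu [10] and a passage to the limit. Other proofs for modulus-based multisplitting methods appear in [7, 17], and further convergence conditions for two-step methods in [8, 18]. Majorizing matrices are also the basis of the recent analyses of a shifted modulus-based method in [11, Theorem 4.4] and of projected sweeps in [12, Lemma 5.2].

We dispense with the majorizing matrix. In each row of a sweep we move all off-diagonal terms to the right, and bound the old error $x$ and the new error $y$ by the larger of their norms. The off-diagonal entries of the splitting then add up to those of $A$, leaving

$$\|y\|\le\kappa\max\{\|x\|,\|y\|\},\qquad \kappa<1.$$

This forces $\|y\|\le\kappa\|x\|$.

Row-wise estimates in weighted maximum norms are classical for Gauss–Seidel and asynchronous iterations [4, 5]. Vigna [14] applies them to linear SOR with the kind of weight used below, and Hu's inequality is a related row-wise bound. Our contribution is the observation that the coarse estimate above, applied directly to the implicit modulus equation, is enough for all the convergence results of [16].

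Section 2 fixes the notation and proves two standard facts. Section 3 recalls the methods, and Section 4 proves their convergence. Section 5 compares the proof with earlier ones.

## 2. Notations and Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise, and $e=(1,\dots,1)^T$. For a vector $v>0$, put

$$\|x\|_v=\max_{1\le i\le n}|x_i|/v_i.$$

For $A=(a_{ij})\in\mathbb R^{n\times n}$, write $D=\operatorname{diag}(A)$ and $B=D-A$. The comparison matrix of $A$ is $\langle A\rangle=|D|-|B|$. We call $A$ an *$H_+$-matrix* if all $a_{ii}>0$ and $\langle A\rangle$ has a nonnegative inverse. In that case we set

$$J=D^{-1}|B|,\qquad \rho_0=\rho(J),$$

where $\rho$ denotes the spectral radius. If $\rho_0=0$, we read $1/\rho_0$ as $\infty$. A splitting $A=M-N$, with $M=(m_{ij})$ and $N=(n_{ij})$, is *$H$-compatible* if $\langle A\rangle=\langle M\rangle-|N|$; see [9].

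Throughout, $\gamma>0$ is a constant and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ has positive diagonal entries. The next two lemmas are known. We include their proofs so that the argument rests only on elementary linear algebra and the contraction mapping principle.

**Lemma 2.1** (cf. [3, 14]). *If $A$ is an $H_+$-matrix, then $\rho_0<1$, and for every $\sigma>\rho_0$ there is a vector $v>0$ such that*

$$\sum_{j\ne i}|a_{ij}|v_j\le\sigma a_{ii}v_i,\qquad 1\le i\le n.\tag{2.1}$$

*Proof.* The vector $u=\langle A\rangle^{-1}e\ge0$ satisfies $u=Ju+D^{-1}e$. Hence $u>Ju\ge0$, and $\rho_0\le\|J\|_u<1$. For $\sigma>\rho_0$, the Neumann series $v=\sum_{h\ge0}(J/\sigma)^he$ converges. It satisfies $v\ge e$ and $Jv=\sigma(v-e)\le\sigma v$. $\square$

**Lemma 2.2** (cf. [1]). *The map $x\mapsto z=\gamma^{-1}(|x|+x)$ is a bijection from the solutions of*

$$(\Omega+A)x=(\Omega-A)|x|-\gamma q\tag{2.2}$$

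*onto the solutions of LCP$(q,A)$.*

*Proof.* The formulas $z=\gamma^{-1}(|x|+x)$ and $r=\gamma^{-1}\Omega(|x|-x)$ map $\mathbb R^n$ bijectively onto the pairs $z,r\ge0$ with $z^Tr=0$. The inverse is $x=\frac\gamma2(z-\Omega^{-1}r)$. Under this substitution, $r=Az+q$ becomes (2.2). $\square$

## 3. The Two-Step Multisplitting Method

Let $A=M-N$ with $\Omega+M$ nonsingular. The *sweep* of this splitting is the map $T:\mathbb R^n\to\mathbb R^n$ defined by

$$(\Omega+M)T(x)=Nx+(\Omega-A)|x|-\gamma q.\tag{3.1}$$

Whatever the splitting, the fixed points of $T$ are exactly the solutions of (2.2).

Now take splittings $A=M_k'-N_k'=M_k''-N_k''$, $k=1,\dots,\ell$, with sweeps $T_k'$ and $T_k''$. Let $E_1,\dots,E_\ell$ be nonnegative diagonal matrices whose sum is $I$.

**Method 3.1** (TMSM [16]). *Starting from $x^{(0)}\in\mathbb R^n$, compute for $p=0,1,\dots$*

$$x^{(p+1)}=\sum_{k=1}^{\ell}E_k\,T_k''\big(T_k'(x^{(p)})\big),\qquad z^{(p)}=\gamma^{-1}\big(|x^{(p)}|+x^{(p)}\big).\tag{3.2}$$

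The relaxation variants start from decompositions

$$A=D-L_k'-U_k'=D-L_k''-U_k'',\tag{3.3}$$

in which $L_k'$ is strictly lower triangular, $U_k''$ is strictly upper triangular, and $U_k'$ and $L_k''$ have zero diagonal. The symmetric AOR variant (**SMSMAOR**) is Method 3.1 with

$$M_k'=\tfrac1\alpha(D-\beta L_k'),\quad M_k''=\tfrac1\alpha(D-\beta U_k''),\quad N_k'=M_k'-A,\quad N_k''=M_k''-A.\tag{3.4}$$

The case $\beta=\alpha$ is called **SMSMSOR**, and the case $\alpha=\beta=1$ is called **SMSMGS**.

## 4. Convergence Theorems

We treat a single sweep first and then the whole method. Call a splitting $A=M-N$ of an $H_+$-matrix *admissible* if

$$|m_{ij}|+|n_{ij}|\le|a_{ij}|\quad(i\ne j),\qquad m_{ii}>\rho_0a_{ii}\quad(1\le i\le n).\tag{4.1}$$

**Theorem 4.1.** *Let $A$ be an $H_+$-matrix, let $\Omega\ge D$, and let $A=M-N$ be admissible. Choose $\sigma\in(\rho_0,1)$ with $\sigma a_{ii}<m_{ii}$ for all $i$, and choose $v>0$ satisfying (2.1). Then $\Omega+M$ is nonsingular, and the sweep $T$ is a contraction in $\|\cdot\|_v$ with constant*

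$$\kappa=\max_{1\le i\le n}\frac{|m_{ii}-a_{ii}|+\omega_i-a_{ii}+2\sigma a_{ii}}{\omega_i+m_{ii}}<1.\tag{4.2}$$

*Proof.* Each denominator in (4.2) exceeds its numerator by $2(\min\{a_{ii},m_{ii}\}-\sigma a_{ii})>0$, so $\kappa<1$. Suppose that vectors $x,y,w$ satisfy

$$(\Omega+M)y=Nx+(\Omega-A)w,\qquad |w|\le|x|.\tag{4.3}$$

Row $i$ of this equation reads

$$(\omega_i+m_{ii})y_i=(m_{ii}-a_{ii})x_i+(\omega_i-a_{ii})w_i+\sum_{j\ne i}\big(n_{ij}x_j-m_{ij}y_j-a_{ij}w_j\big).$$

Put $s=\max\{\|x\|_v,\|y\|_v\}$, so that $|x_j|$, $|y_j|$ and $|w_j|$ are all at most $sv_j$. By (4.1), then (2.1) and (4.2),

$$(\omega_i+m_{ii})|y_i|\le s\Big[\big(|m_{ii}-a_{ii}|+\omega_i-a_{ii}\big)v_i+2\sum_{j\ne i}|a_{ij}|v_j\Big]\le\kappa s\,(\omega_i+m_{ii})v_i.\tag{4.4}$$

Thus $\|y\|_v\le\kappa\max\{\|x\|_v,\|y\|_v\}$. Since $\kappa<1$, it follows that $\|y\|_v\le\kappa\|x\|_v$.

Taking $x=w=0$ shows that $\Omega+M$ is nonsingular. Taking $x=\xi-\eta$, $w=|\xi|-|\eta|$ and $y=T(\xi)-T(\eta)$, for any $\xi,\eta\in\mathbb R^n$, shows that $T$ is a contraction with constant $\kappa$. $\square$

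**Theorem 4.2.** *Let $A$ be an $H_+$-matrix, let $\Omega\ge D$, and let all $2\ell$ splittings in Method 3.1 be admissible. Then LCP$(q,A)$ has a unique solution $z_*$, the method is well defined, and $z^{(p)}\to z_*$ for every $x^{(0)}\in\mathbb R^n$.*

*Proof.* Take $\sigma$ close enough to $\rho_0$ to serve in Theorem 4.1 for all $2\ell$ splittings, and take $v$ from Lemma 2.1. All the sweeps are then well-defined contractions in the same norm $\|\cdot\|_v$. Let $\kappa<1$ be the largest of their constants.

The contraction mapping principle, applied to any one sweep, shows that (2.2) has a unique solution $x_*$. Every sweep fixes $x_*$, and by Lemma 2.2 the vector $z_*=\gamma^{-1}(|x_*|+x_*)$ is the unique solution of LCP$(q,A)$.

Each component of $x^{(p+1)}$ is a convex combination of the corresponding components of the vectors $T_k''(T_k'(x^{(p)}))$. Therefore

$$\|x^{(p+1)}-x_*\|_v\le\max_k\big\|T_k''(T_k'(x^{(p)}))-x_*\big\|_v\le\kappa^2\|x^{(p)}-x_*\|_v.$$

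Hence $x^{(p)}\to x_*$ and $z^{(p)}\to z_*$. $\square$

The next two statements are Theorems 4.3 and 4.4 of [16]. For each of them, it only remains to check (4.1).

**Theorem 4.3.** *Let $A$ be an $H_+$-matrix, let $\Omega\ge D$, and let all $2\ell$ splittings in Method 3.1 be $H$-compatible. Then, for every $x^{(0)}\in\mathbb R^n$, the TMSM iterates $z^{(p)}$ tend to the unique solution of LCP$(q,A)$.*

*Proof.* Off the diagonal, $\langle A\rangle=\langle M\rangle-|N|$ says that $|m_{ij}|+|n_{ij}|=|a_{ij}|$. On the diagonal, it says that $|m_{ii}|=a_{ii}+|m_{ii}-a_{ii}|$. Since $a_{ii}>0$, this is impossible for $m_{ii}\le0$, and so $m_{ii}\ge a_{ii}>\rho_0a_{ii}$. Theorem 4.2 applies. $\square$

**Theorem 4.4.** *Let $A$ be an $H_+$-matrix and let $\Omega\ge D$. Suppose that the decompositions (3.3) satisfy*

$$\langle A\rangle=D-|L_k'|-|U_k'|=D-|L_k''|-|U_k''|,\qquad k=1,\dots,\ell.$$

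*Then, for every $x^{(0)}\in\mathbb R^n$, the iterates $z^{(p)}$ of each of the following methods tend to the unique solution of LCP$(q,A)$:*

(i) *SMSMGS;*

(ii) *SMSMSOR with $0<\alpha<1/\rho_0$;*

(iii) *SMSMAOR with $0<\beta\le\alpha<1/\rho_0$.*

*Proof.* As $\rho_0<1$, case (iii) contains the others. Each splitting in (3.4) has $M=(D-\beta P)/\alpha$, where $B=P+Q$ and $|B|=|P|+|Q|$. With $\theta=\beta/\alpha\in(0,1]$, we get for $i\ne j$

$$|m_{ij}|+|n_{ij}|=\theta|P_{ij}|+|(1-\theta)P_{ij}+Q_{ij}|\le|P_{ij}|+|Q_{ij}|=|a_{ij}|.$$

Also $m_{ii}=a_{ii}/\alpha>\rho_0a_{ii}$. Theorem 4.2 applies. $\square$

The convergence proof is now complete. The following remarks show that the coarse estimate (4.4) loses nothing in the rate bounds of [16] or in the general upper bound on $\alpha$.

**Remark 4.1.** Theorems 4.1 and 4.2 of [16] bound the spectral radius of the majorizing matrix

$$\mathcal L=(\Omega+\langle M\rangle)^{-1}\big(|N|+|\Omega-A|\big).$$

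The estimate (4.4) uses only the absolute values of the coefficients in (4.3). Under the hypotheses of our Theorem 4.1, it therefore applies equally to $(\Omega+\langle M\rangle)y=|N|x+|\Omega-A|x$. So $\mathcal L$ exists and $\rho(\mathcal L)\le\|\mathcal L\|_v\le\kappa$. Letting $\sigma\downarrow\rho_0$ gives

$$\rho(\mathcal L)\le1-2\min_{1\le i\le n}\frac{\min\{a_{ii},m_{ii}\}-\rho_0a_{ii}}{\omega_i+m_{ii}}<1.$$

For $m_{ii}\ge a_{ii}$ this is the bound of [16, Theorem 4.1]. For $m_{ii}=a_{ii}/\alpha$ it is the bound of [16, Theorem 4.2].

**Remark 4.2.** Theorem 4.4 can fail at $\alpha=1/\rho_0$. Let $0<t<1$ and take

$$A=\begin{pmatrix}1&t\\t&1\end{pmatrix},\quad q=-(1+t)e,\quad\Omega=I,\quad\gamma=2,\quad L_k'=U_k''=0,\quad\alpha=\beta=1/t.$$

Then $\rho_0=t$ and $z_*=e$. Every sweep has $M=tI$ and maps $ce$ to $(2-c)e$ for $c\ge0$. Starting from $x^{(0)}=0$, we obtain $z^{(p)}=0$ for all $p$.

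## 5. Concluding Remarks

(1) Compared with [16], the proof needs no irreducible perturbation, Perron–Frobenius theorem, diagonal dominance lemma or continuity of the spectral radius. One estimate covers both families of splittings. It also replaces the error recursion that [16] takes from [2, 15], and it proves the unique solvability that [16] quotes.

(2) The proof also saves steps over a streamlined majorant argument. For an $H$-compatible splitting and $\Omega\ge D$, one can avoid the perturbation by taking $u=\langle A\rangle^{-1}e$ and writing

$$\mathcal Lu=u-2(\Omega+\langle M\rangle)^{-1}e<u.$$

That argument must still show that $\Omega+\langle M\rangle$ has a nonnegative inverse. It must connect $\mathcal L$ to the iteration through the comparison inequality $|(\Omega+M)^{-1}|\le(\Omega+\langle M\rangle)^{-1}$. It also needs a modified identity for $\alpha>1$, where the AOR splitting is not $H$-compatible. The proof of [11, Theorem 4.4] likewise uses inverse positivity and the comparison inequality, together with the regular splitting theorem. None of these steps occurs in our proof of Theorems 4.1–4.4.

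(3) These step-by-step comparisons concern the proofs in [11, 16] and the streamlined argument just described. The papers [7, 8, 17, 18] are cited as closely related work, but their full texts were not consulted.
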